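# Towards Optimal Certificates for Multi-Stage Policies via a Discounted PAC-Bayesian Divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

A treatment policy learned by reinforcement learning (RL) should come with a guarantee on its return. Existing mixing-time PAC-Bayes guarantees discount the rewards but not the complexity of the policy: a parameter first used at step 1000 costs as much as one used at step 1. We prove that the Kullback–Leibler divergence can be discounted as well, by any nonincreasing schedule, even one chosen after seeing the data. The new bound uses the same estimator, is always smaller than the earlier bound, and can be finite where that bound is infinite. The best schedule is given by a convex minorant. When discounting is slow relative to mixing, the resulting leading constant is asymptotically optimal among all certificates, whatever estimator they use. We then allow a separate divergence budget for every set of steps and determine the optimal certificate up to a universal factor, at every sample size. Only sets whose steps lie a mixing time apart turn out to matter.

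## 1 Introduction

Long-term treatment is a sequence of decisions, and a treatment regime often has a separate rule for each stage. When such a regime is learned by RL, a clinician needs a lower bound on its return that remains valid although the same data were used to choose it.

PAC-Bayes theory provides such bounds. For $T$ trajectories of length $H$, discount $\gamma$ and mixing time $\tau_{\min}$, the main theorem of [1] states that, with probability $1-\delta$,

$$\mathbb E_{\theta\sim\rho}\big[\mathcal L(\theta)-\hat{\mathcal L}_{\mathfrak D}(\theta)\big]\le\sqrt{\frac{R_{\max}^2\tau_{\min}(1-\gamma^{2H})}{2T(1-\gamma^2)}\Big(\mathrm{KL}(\rho\|\mu)+\ln\frac2\delta\Big)}.\tag{1}$$

The first factor stays bounded as $H$ grows, but the divergence need not. If each stage contributes one nat, (1) grows like $\sqrt H$, although the late stages barely affect the return.

This work removes that mismatch. Let $k_h$ be the part of the divergence first needed at step $h$. One case of our main theorem is

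$$\mathbb E_{\theta\sim\rho}\big[\mathcal L(\theta)-\hat{\mathcal L}_{\mathfrak D}(\theta)\big]\le\sqrt{\frac{R_{\max}^2\tau_{\min}(1-\gamma^{H})}{2T(1-\gamma)}\Big(\sum_{h=1}^H\gamma^{h-1}k_h+\ln\frac{500}\delta\Big)}.\tag{2}$$

The theorem holds for all discount schedules at once, on an event where (1) also holds with a smaller constant. Lower bounds show that the best schedule extracts essentially everything the numbers $k_h$ can offer. The gain over (1) is unbounded. For rapidly growing policy classes it changes the exponent of $T$, even if (1) is applied at the best truncated horizon.

Section 2 fixes notation and reviews earlier work. Section 3 states the upper bounds, Section 4 gives lower bounds and examples, and Section 5 concludes. The proofs are in Appendices A–C.

## 2 Preliminaries

### 2.1 Reinforcement Learning & Related Works

We consider a Markov decision process (MDP), possibly time-inhomogeneous, with discount $\gamma\in(0,1)$ and horizon $H\le\infty$. Policies are indexed by $\theta\in\Theta$. The data $\mathfrak D$ are $T$ i.i.d. episodes $\xi^{(1)},\dots,\xi^{(T)}$. Each $\theta$ and episode $\xi$ determine a Markov chain $(X_h^\theta)_h$ and rewards $r_h(\theta,\xi)\in[0,R_{\max}]$, where $r_h$ is a function of $\theta$ and $X_h^\theta$. Put

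$$G(\theta,\xi)=\sum_{h=1}^H\gamma^{h-1}r_h(\theta,\xi),\qquad V(\theta)=\mathbb E\,G(\theta,\xi),\qquad \hat V(\theta)=\frac1T\sum_{j=1}^TG(\theta,\xi^{(j)}).$$

The losses are $\mathcal L=-V$ and $\hat{\mathcal L}_{\mathfrak D}=-\hat V$.

This is the setting of (1), with the dependence on $\theta$ made explicit. An episode may be a simulator seed on which every policy is run [3]. It may also be a logged trajectory with bounded weighted rewards, as in [2], in which case $V$ is the expected weighted return.

Let $\tau_\theta(\varepsilon)$ be the least $t\ge1$ such that, whenever $h+t\le H$, any two rows of the kernel from $X_h^\theta$ to $X^\theta_{h+t}$ are within $\varepsilon$ in total variation. Define

$$\tau_{\min}=\sup_\theta\inf_{0\le\varepsilon<1}\tau_\theta(\varepsilon)\Big(\frac{2-\varepsilon}{1-\varepsilon}\Big)^2,\qquad \tau_*=\sup_\theta\inf_{0\le\varepsilon<1}\frac{\tau_\theta(\varepsilon)}{(1-\varepsilon)^2}.$$

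The first is Paulin's quantity [4], which we assume finite. Lemma A.5 shows that $\tau_*\le\frac25\tau_{\min}$.

**PAC-Bayes with dependent data.** Ralaivola et al. [5] cover a sample by independent subsets, following Janson [6]. Karagulyan and Alquier [7] and Banerjee and Alquier [8] replace unknown dependence parameters by observable ones. These works refine the concentration part of the bound, whereas we refine the complexity part.

**PAC-Bayes in RL.** Fard et al. [9] bounded the error of value functions. The bound (1) is derived in [1] from Paulin's inequality, with an exponential parameter tuned to the posterior. Zitouni et al. [2] give a form valid for all posteriors simultaneously, with $T$ in place of $2T$ and $\sqrt2/\delta$ in place of $2/\delta$. Both charge the full divergence.

**Multiscale bounds.** Audibert and Bousquet [10] and Clerico et al. [11] combine PAC-Bayes with chaining. The closest idea to ours is due to Asadi and Abbe [12], who chain over the layers of a network. For finite $H$, our discounted divergence is their *multilevel relative entropy*, with steps in place of layers. The variational problem (3) below also gives the ground state of the generalized random energy model [13, 14].

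**Our contribution in context.** The chained bounds add up separate estimates for successive links. We control the links jointly, which gives the sharp leading constant under Markov dependence and lets the whole schedule depend on the data. We also treat non-nested sets of steps, and we prove lower bounds against all certificates. To our knowledge, Theorems 3.2, 3.3 and 4.1 are new.

### 2.2 PAC-Bayes Learning

A prior $\mu$ on $\Theta$ is fixed before the data are seen, and a posterior $\rho$ may depend on them. We write $V(\rho)=\mathbb E_\rho V$ and $\hat V(\rho)=\mathbb E_\rho\hat V$. For a sub-$\sigma$-field $\mathcal G$ on $\Theta$, let $\mathrm{KL}_{\mathcal G}(\rho\|\mu)$ be the divergence between the restrictions of $\rho$ and $\mu$ to $\mathcal G$. It is nondecreasing in $\mathcal G$ and at most $\mathrm{KL}(\rho\|\mu)$.

## 3 A Discounted PAC-Bayes Framework for RL

**The divergence profile.** Fix $\sigma$-fields $\mathcal G_1\subseteq\mathcal G_2\subseteq\cdots$ such that $r_h$ is jointly measurable when $\Theta$ carries $\mathcal G_h$. This is no restriction, since each may be the full $\sigma$-field. For a regime $\theta=(\theta_1,\theta_2,\dots)$, causality allows $\mathcal G_h=\sigma(\theta_1,\dots,\theta_h)$. Put

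$$K_h(\rho)=\mathrm{KL}_{\mathcal G_h}(\rho\|\mu),\qquad K_0=0,\qquad k_h=K_h-K_{h-1}.$$

Neither $\rho$ nor $\mu$ needs to be a product. If some $K_h$ is infinite, expressions involving the profile are read as $+\infty$.

A *schedule* is a sequence $1=\beta_1\ge\beta_2\ge\dots>0$. With $c_h=R_{\max}\gamma^{h-1}$, set

$$\mathrm{KL}_\beta(\rho\|\mu)=\sum_h\beta_hk_h,\qquad W(\beta)=\sum_h\frac{c_h^2}{\beta_h}.$$

The constant schedule has $W=\|c\|^2=R_{\max}^2(1-\gamma^{2H})/(1-\gamma^2)$.

**The best schedule.** For real numbers $0=L_0<L_1\le L_2\le\cdots$, define

$$\Phi(L)=\sup\Big\{\sum_hc_hx_h:\ x\ge0,\ \ \sum_{h\le m}x_h^2\le L_m\ \text{ for all }m\Big\}.\tag{3}$$

For a constant $\ell\ge0$, the sequence $L+\ell$ adds $\ell$ to every $L_m$ with $m\ge1$.

**Lemma 3.1.** *Let $s_m=\sum_{h\le m}c_h^2$. Let $\lambda_h^2$ be the slope on $[s_{h-1},s_h]$ of the greatest convex minorant of the points $(s_m,L_m)$, $m\geq 0$. Then $\Phi(L)=\sum_h\lambda_hc_h^2$ and*

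$$\Phi(L)^2=\min_\beta\ W(\beta)\sum_h\beta_h(L_h-L_{h-1}),$$

*with the minimum attained at $\beta_h=\lambda_1/\lambda_h$. Moreover $\Phi(L+\ell)\le\Phi(L)+\|c\|\sqrt\ell$.*

**Theorem 3.2 (Discounted PAC-Bayes bound).** *Fix a prior $\mu$ and $\delta\in(0,1)$.*

*(i) With probability at least $1-\delta$, for all posteriors $\rho$ and all schedules $\beta$,*

$$\mathbb E_\rho\big[(\mathcal L-\hat{\mathcal L}_{\mathfrak D})^2\big]\le\frac{\tau_{\min}}{2T}\min\Big\{W(\beta)\Big(\mathrm{KL}_\beta(\rho\|\mu)+\ln\frac{500}\delta\Big),\ \frac45\|c\|^2\Big(\mathrm{KL}(\rho\|\mu)+\ln\frac2\delta\Big)\Big\}.\tag{4}$$

*(ii) For each $\eta>0$ there is a constant $C_\eta$, depending only on $\eta$, such that with probability at least $1-\delta$, for all $\rho$,*

$$\sqrt{\mathbb E_\rho\big[(\mathcal L-\hat{\mathcal L}_{\mathfrak D})^2\big]}\le(1+\eta)\sqrt{\frac{\tau_*}{2T}}\ \Phi\Big(K(\rho)+\ln\frac1\delta+C_\eta\Big).\tag{5}$$

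By Jensen's inequality, the second term of (4) strictly improves both (1) and the bound of [2]. The first term with $\beta_h=\gamma^{h-1}$ gives (2). Subtracting the square root of the right side of (4) from $\hat V(\rho)$ gives a lower confidence bound on $V(\rho)$.

**Using the bound.** For diagonal Gaussian priors and posteriors over stagewise parameters, $k_h$ is the closed-form divergence of the $h$-th stage. The best schedule then takes one convex-hull computation.

For finite $H$ and a fixed schedule, the discount has a simple interpretation. Draw a horizon $m$ with $\Pr(m\ge h)=\beta_h$, and score an episode by $\sum_{h\le m}\gamma^{h-1}r_h/\beta_h$. This score averages to $G$ over $m$ and depends on $\theta$ only through $\mathcal G_m$. The divergence to be paid is therefore $\mathbb E K_m=\mathrm{KL}_\beta$.

### 3.1 Arbitrary Sets of Steps

A reward may depend on only a few stages, or mostly on a coarse version of the parameter. To cover such cases, suppose that

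$$G=\text{const}+\sum_{i\in I}c_if_i,$$

where $I$ is countable and the weights $c_i>0$ are summable. Each *component* $f_i\in[0,1]$ is a function of $\theta$ and $X^\theta_{h(i)}$, and is jointly measurable when $\Theta$ carries a $\sigma$-field $\mathcal H_i$. Several components may share a time $h(i)$. The basic example is $f_h=r_h/R_{\max}$.

For finite nonempty $A\subseteq I$, let $K_\rho(A)$ be the divergence on the $\sigma$-field generated by the $\mathcal H_i$ with $i\in A$. A *budget* is a map $A\mapsto L(A)\in[0,\infty]$ that is nondecreasing under inclusion. A posterior *respects* $L$ if $K_\rho\le L$. A profile $(L_m)$ corresponds to the budget $L(A)=L_{\max A}$.

Fix an integer $t\ge\sup_\theta\tau_\theta(1/2)$. By Lemma A.5, $t=\lfloor\tau_*\rfloor$ is admissible. Call $A$ *separated* if $|h(i)-h(i')|\ge t$ for all distinct $i,i'\in A$, and define

$$\Psi(L)=\sup\Big\{\sum_ic_ix_i:\ x\in[0,1]^I,\ \ T\sum_{i\in A}x_i^2\le L(A)\ \text{ for all separated }A\Big\}.$$

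**Theorem 3.3.** *(i) Fix a budget $L$. With probability at least $1-\delta$, every $\rho$ that respects $L$ satisfies*

$$|\hat V(\rho)-V(\rho)|\le\tfrac32\,\Psi\big(L+\ln\tfrac2\delta\big).$$

*(ii) With probability at least $1-\delta$, every $\rho$ satisfies*

$$|\hat V(\rho)-V(\rho)|\le2\Psi(K_\rho)+2\sum_ic_i\sqrt{\frac1T\ln\frac{3\|c\|_1}{\delta c_i}}.$$

## 4 Optimality and Examples

A *problem* is a finite family of MDPs that share a policy class, a prior and the $\sigma$-fields above. A *certificate* is any real-valued statistic $C(\mathfrak D,\rho)$, which may be tailored to the problem. It is *valid* for $L$ if, in every MDP of the family, with probability at least $1-\delta$, we have $C(\mathfrak D,\rho)\le V(\rho)$ for all $\rho$ respecting $L$. Its *shortfall* at $\rho$ is $V(\rho)-C(\mathfrak D,\rho)$.

A problem *forces shortfall $s$ with probability $p$* if every valid certificate has shortfall at least $s$ with probability at least $p$, in some MDP of the family and at some fixed $\rho$ respecting $L$.

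**Theorem 4.1 (Lower bounds).** *(i) Take any weights $c_i$, times $h(i)$, integers $t,T\ge1$ and budget $L$. Some problem with $\tau_\theta(0)\le t$ for all $\theta$ forces shortfall $\Psi(L)/500$ with probability $\frac15-\delta$.*

*(ii) Let $H=\infty$, $\eta\in(0,1)$ and $t(1-\gamma)\le\eta/5$. Let $L$ be a profile with $\Phi(L)<\infty$. For all large $T$, some problem with $\tau_*\le t$ forces shortfall*

$$\sqrt{\frac t{2T}}\Big((1-\eta)\Phi(L)-C'_\eta\|c\|\Big)$$

*with probability $1-\eta-\delta$, where $C'_\eta$ depends only on $\eta$.*

**The bounds match.** Suppose $\delta<1/5$ and $L\ge\ln(2/\delta)$. Then $\Psi(L+\ln\frac2\delta)\le\sqrt2\,\Psi(L)$, so Theorem 3.3(i) gives a valid certificate with shortfall at most $3\sqrt2\,\Psi(L)$ with probability $1-\delta$. Thus $\Psi(L)$ is the optimal shortfall up to a universal factor. Constraints on non-separated sets cannot improve its order.

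For the leading constant, fix $\rho$. Lemma A.4(b), Jensen's inequality and the Chernoff bound give, with probability at least $1-\delta$,

$$V(\rho)-\hat V(\rho)\le\|c\|\sqrt{\tau_*\ln(1/\delta)/(2T)}.\tag{6}$$

If $\rho$ respects $L$ and $\tau_*\le t$, Lemma 3.1 then bounds the shortfall of the certificate from (5) by

$$\sqrt{\frac t{2T}}\Big((1+\eta)\Phi(L)+C_{\eta,\delta}\|c\|\Big).$$

Hence $\sqrt{t/(2T)}\,\Phi(L)$ is asymptotically exact when $T\to\infty$, followed by $t(1-\gamma)\to0$ and $\Phi(L)/\|c\|\to\infty$.

### 4.1 Size of the Improvement

Suppose each stage costs one nat. Then (1) grows like $\sqrt H$ while (2) stays bounded. For $\gamma=0.99$, $H=1000$ and $\delta=0.05$, the bound (1) needs about 4.6 times as many trajectories as (2) for the same width.

**Corollary 4.2.** *Let $H=\infty$, and fix $\gamma$, $R_{\max}$, a bound on the mixing time, and $\delta\le1/10$.*

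*(a) Let $\beta_h=\gamma^{\alpha(h-1)}$ with $\alpha\ge0$. A bound $\hat V(\rho)-V(\rho)\le C\sqrt{(\mathrm{KL}_\beta(\rho\|\mu)+1)/T}$, valid for all $\rho$ with probability $1-\delta$ and with $C$ independent of the problem and of $T$, exists if and only if $\alpha<2$.*

*(b) Let $L_h=b^h$ with $b>1$, and suppose $\nu=\ln(1/\gamma)/\ln b\ne1/2$. The optimal shortfall has order $T^{-\min\{\nu,1/2\}}$.*

A profile of order $b^h$ arises for deterministic policies under the uniform prior when layer $h$ has $b^h$ states and two actions. There (1) is infinite. Applying it to the first $m$ steps and bounding the remaining rewards trivially gives order $\sqrt{b^m/T}+\gamma^m$. The best $m$ yields $T^{-\nu/(2\nu+1)}$, which is polynomially slower. For $\nu=1$ the two rates are $T^{-1/3}$ and $T^{-1/2}$.

## 5 Conclusion and Limitations

The divergence in a PAC-Bayes certificate for RL can be discounted over time, and the best discount gives the asymptotically optimal certificate for a given divergence profile. For general budgets, the optimal order is determined by separated sets of steps.

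**Limitations.** If the whole parameter already matters at step 1, as for a typical stationary network, Theorem 3.2 improves the right side of (1) only by a constant. The bounds require an upper bound on the mixing time and do not adapt to small reward variance. Optimality is in the worst case over problems with a given budget, and the hard problems can have large state spaces. The results are theoretical, and we report no experiments.

## A Mathematical Tools

Lemmas A.1–A.4 are standard. The martingale argument in Lemma A.4 is of the kind used in [4, 15].

**Lemma A.1 (Donsker–Varadhan).** *For bounded $\mathcal G$-measurable $F$, we have $\mathbb E_\rho F\le\mathrm{KL}_{\mathcal G}(\rho\|\mu)+\ln\mathbb E_\mu e^F$.*

**Lemma A.2 (Monotone weights).** *Let $y,z$ be nonnegative sequences with $\sum_{h\le m}y_h\le\sum_{h\le m}z_h$ for all $m$. Then $\sum\beta_hy_h\le\sum\beta_hz_h$ for every nonincreasing $\beta\ge0$.*

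*Proof.* Write $\beta_h=\int_0^\infty\mathbf 1\{\beta_h>s\}\,ds$. Each level set is an initial segment. ∎

**Lemma A.3 (Squares).** *If $Y\in\mathbb R^n$ satisfies $\mathbb Ee^{\langle w,Y\rangle}\le e^{\|w\|^2/2}$ for all $w$, then $\mathbb Ee^{a\|Y\|^2/2}\le(1-a)^{-n/2}$ for $0<a<1$.*

*Proof.* For an independent standard Gaussian vector $Z$, the left side equals $\mathbb Ee^{\sqrt a\langle Z,Y\rangle}\le\mathbb Ee^{a\|Z\|^2/2}=(1-a)^{-n/2}$. ∎

For a component $f_i$, let $\Delta_i(\theta)\in[-1,1]$ be its average over the $T$ episodes minus its mean. Then

$$\mathcal L-\hat{\mathcal L}_{\mathfrak D}=\hat V-V=\sum_ic_i\Delta_i.$$

**Lemma A.4 (Markov chains).** *Fix $\theta$.*

*(a) If $w$ is supported on finitely many components whose times are pairwise at least $\tau_\theta(\varepsilon)$ apart, then $\ln\mathbb Ee^{\langle w,\Delta\rangle}\le\|w\|^2/(8T(1-\varepsilon)^2)$.*

*(b) If there is one component per step and $w$ is absolutely summable, then $\ln\mathbb Ee^{\langle w,\Delta\rangle}\le\tau_*\|w\|^2/(8T)$.*

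*Proof.* (a) By independence of the episodes it suffices to treat $T=1$. Order the components by time and put

$$F_i(x)=\sum_{l\ge i}w_l\,\mathbb E[f_l\mid X_{h(i)}=x].$$

The Doob martingale of $\sum_lw_lf_l$ along $(X_{h(i)})_i$ has $i$-th increment equal to $F_i(X_{h(i)})$ minus its conditional mean. Each kernel between consecutive times contracts oscillations by a factor $\varepsilon$, so $\operatorname{osc}F_i\le\sum_{l\ge i}\varepsilon^{l-i}|w_l|$. Young's convolution inequality gives $\sum_i(\operatorname{osc}F_i)^2\le\|w\|^2/(1-\varepsilon)^2$. Apply Hoeffding's lemma to each increment.

(b) Let $n=\tau_\theta(\varepsilon)<\infty$ and split a finitely supported $w$ into its restrictions $w^{(r)}$ to the residue classes modulo $n$. Hölder's inequality and (a) give

$$\ln\mathbb Ee^{\langle w,\Delta\rangle}\le\frac1n\sum_r\ln\mathbb Ee^{n\langle w^{(r)},\Delta\rangle}\le\frac{n\|w\|^2}{8T(1-\varepsilon)^2}.$$

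Take the infimum over $\varepsilon$, and extend to summable $w$ by bounded convergence. ∎

**Lemma A.5.** *We have $\sup_\theta\tau_\theta(1/2)\le\tau_*\le\frac25\tau_{\min}$.*

*Proof.* Contraction coefficients are submultiplicative, so $\tau_\theta(\varepsilon^n)\le n\tau_\theta(\varepsilon)$.

For the first inequality take $n=\lfloor(1-\varepsilon)^{-2}\rfloor$. Then $\varepsilon^n\le1/2$. This is clear if $\varepsilon\le1/2$, and otherwise $n\ge1/(1-\varepsilon)$ gives $\varepsilon^n\le1/e$.

For the second, put $P_n=(2-\varepsilon)(1+\varepsilon+\dots+\varepsilon^{n-1})$. Then

$$\frac{\tau_\theta(\varepsilon^n)}{(1-\varepsilon^n)^2}\le\frac n{P_n^2}\,\tau_\theta(\varepsilon)\Big(\frac{2-\varepsilon}{1-\varepsilon}\Big)^2.$$

We have $P_1\ge1.6$ on $[0,0.4]$, $P_2=2+\varepsilon-\varepsilon^2\ge2.24$ on $[0.4,0.6]$, and $P_3=2+\varepsilon+\varepsilon^2-\varepsilon^3\ge2.744$ on $[0.6,1)$. In each case $n/P_n^2\le2/5$. ∎

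## B Derivation of the Upper Bounds

### B.1 The best schedule: proof of Lemma 3.1

For feasible $x$ and any schedule, Cauchy–Schwarz and Lemma A.2 give

$$\langle c,x\rangle^2\le W(\beta)\sum_h\beta_hx_h^2\le W(\beta)\sum_h\beta_h(L_h-L_{h-1}).$$

We construct a pair attaining equality. If $H=\infty$, add an index $\infty$ carrying the limits $(s_\infty,L_\infty)$. Start from $m_0=0$ and let $m_{i+1}>m_i$ minimize $(L_m-L_{m_i})/(s_m-s_{m_i})$, stopping if $H$ is reached. The minimum exists because these slopes converge to the slope at index $\infty$.

By minimality, the successive slopes are nondecreasing and the resulting broken line lies below all the points. It is the greatest convex minorant, and $\lambda_1^2\ge L_1/\|c\|^2>0$. Hence $x_h=\lambda_hc_h$ is feasible and $\beta_h=\lambda_1/\lambda_h$ is a schedule. Summing over the linear pieces gives

$$W(\beta)=\langle c,x\rangle/\lambda_1,\qquad\sum_h\beta_h(L_h-L_{h-1})=\lambda_1\langle c,x\rangle.$$

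This proves both formulas.

Finally, let $x$ be feasible for $L+\ell$. Write $x_h^2=y_h^2+z_h^2$ with $y,z\ge0$, where $(z_h^2)$ consists of the first $\ell$ units of mass of $(x_h^2)$, or all of it if there is less. Then $y$ is feasible for $L$, $\|z\|^2\le\ell$ and $x\le y+z$. ∎

### B.2 One event for all posteriors

We turn to Theorem 3.2. Fix $a,q\in(0,1)$ and put $\sigma^2=\tau_*/(4T)$. For $j\ge0$ define

$$u_h=\frac{\sum_{i\ge h}c_i^2}{\|c\|^2},\qquad B_j=\{h:q^{j+1}<u_h\le q^j\},\qquad v_j=\sum_{h\in B_j}\frac{c_h^2}{\|c\|^2}.$$

The nonempty blocks are consecutive finite intervals. Let $J$ be their index set and let $m_j=\max B_j$. By construction,

$$\sum_jv_j=1,\qquad\sum_{j\ge i}v_j\le q^i.\tag{7}$$

For $j\in J$ set $Y_j=(\sigma\|c\|\sqrt{v_j})^{-1}\sum_{h\in B_j}c_h\Delta_h$. The blocks are disjoint, so Lemma A.4(b) shows that $(Y_i)_{i\in J,\,i\le j}$ satisfies the hypothesis of Lemma A.3 for each $\theta$. This vector has dimension at most $j+1$ and is $\mathcal G_{m_j}$-measurable in $\theta$.

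Apply Fubini's theorem and Markov's inequality to $\mathbb E_\mu\exp(\frac a2\sum_{i\le j}Y_i^2)$, with failure probability $2^{-(j+1)}\delta$. Then apply Lemma A.1 on $\mathcal G_{m_j}$. With probability at least $1-\delta$, for all $j\in J$ and all $\rho$,

$$\frac a2\sum_{i\in J,\,i\le j}\mathbb E_\rho Y_i^2\le K_{m_j}(\rho)+\ln\frac1\delta+(j+1)\ell_0,\qquad\ell_0=\ln\frac2{\sqrt{1-a}}.\tag{8}$$

The next step is deterministic, which is why the schedule may depend on the data.

### B.3 Rounding a schedule

Given $\beta$, define

$$\varphi_j=(1-q)q^{-3/2}(q^{-j/2}-1)\quad(j\ge0),\qquad\alpha_j=\big(\beta_{m_j}^{-1}+\varphi_j\big)^{-1}\quad(j\in J).$$

The sequence $\alpha_j$ is nonincreasing. It satisfies $\alpha_j\le\beta_h\le1$ for $h\in B_j$, and $\alpha_j\le1/(1+\varphi_i)$ for all $i\le j$. Lemma A.2 applied to (8) therefore gives

$$\frac a2\sum_{j\in J}\alpha_j\mathbb E_\rho Y_j^2\le\mathrm{KL}_\beta(\rho\|\mu)+\ln\frac1\delta+C(a,q),\qquad C(a,q)=\sum_{i\ge0}\frac{\ell_0}{1+\varphi_i}<\infty.\tag{9}$$

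We claim that

$$\sum_{j\in J}\frac{v_j}{\alpha_j}\le\frac{W(\beta)}{q\|c\|^2}.\tag{10}$$

For $s>1$, let $h_s$ be the first step with $1/\beta_{h_s}>s$. If there is none, put $u_{h_s}=0$. If $h_s\in B_i$, the blocks with $1/\beta_{m_j}>s$ are exactly those with $j\ge i$. By (7), their total weight is at most $q^i<u_{h_s}/q$. Integrating over $s$,

$$\sum_{j\in J}\frac{v_j}{\beta_{m_j}}\le1+\frac1q\int_1^\infty u_{h_s}\,ds=1+\frac1q\Big(\frac{W(\beta)}{\|c\|^2}-1\Big).$$

Also by (7), $\sum_jv_j\varphi_j\le\sum_{i\ge1}(\varphi_i-\varphi_{i-1})q^i=1/q-1$. Adding the two estimates proves (10).

### B.4 Final bound: proof of Theorem 3.2

We have $\mathcal L-\hat{\mathcal L}_{\mathfrak D}=\sigma\|c\|\sum_{j\in J}\sqrt{v_j}\,Y_j$. Cauchy–Schwarz with (9) and (10) gives

$$\mathbb E_\rho\big[(\mathcal L-\hat{\mathcal L}_{\mathfrak D})^2\big]\le\frac{\tau_*W(\beta)}{2aqT}\Big(\mathrm{KL}_\beta(\rho\|\mu)+\ln\frac1\delta+C(a,q)\Big).\tag{11}$$

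For (ii), take $a=q=1/(1+\eta)$ and minimize over $\beta$ using Lemma 3.1.

For (i), take $a=4/5$ and $q=1/2$, so that $\tau_*/(aq)\le\tau_{\min}$ by Lemma A.5. Here $\ell_0=\ln(2\sqrt5)<1.5$, and $1+\varphi_i\ge1.1\cdot2^{i/2}$ for $i\ge1$. Hence $C(a,q)<1.5\cdot3.2=4.8$. Since $4e^{4.8}<500$, inequality (11) at level $\delta/4$ gives the first term of (4).

Next apply Lemma A.3 with $a=1/2$ to the scalar $(\hat V-V)/(\sigma\|c\|)$. Markov's inequality at level $3\delta/4$ and Lemma A.1 give, for all $\rho$,

$$\mathbb E_\rho\big[(\mathcal L-\hat{\mathcal L}_{\mathfrak D})^2\big]\le\frac{\tau_*\|c\|^2}T\Big(\mathrm{KL}(\rho\|\mu)+\ln\frac{4\sqrt2}{3\delta}\Big).$$

By Lemma A.5 this is at most the second term of (4). A union bound finishes the proof. ∎

### B.5 Arbitrary sets of steps: proof of Theorem 3.3

By Lemma A.4(a), for $w$ supported on a separated set,

$$\mathbb Ee^{\langle w,\Delta(\theta)\rangle}\le e^{\|w\|^2/(2T)}.\tag{12}$$

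**(i)** Put $\ell=\ln(2/\delta)$ and $L'=L+\ell$. Since $\Psi(L')>0$, there is a finite $F\subseteq I$ with $\sum_{i\notin F}c_i\le(\frac32-\sqrt2)\Psi(L')$.

We use the following fact [16, Corollary 16.4.1]. If finitely many closed convex sets in $\mathbb R^F$ have a common interior point, then the support function of their intersection is the infimal convolution of their support functions, and the infimum is attained.

Apply it to the cube $[-1,1]^F$ and the cylinders $\{T\sum_{i\in A}x_i^2\le L'(A)\}$, for separated $A\subseteq F$ with finite budget. We obtain $c|_F=w^0+\sum_Aw^A$, with $w^A$ supported on $A$ and

$$\|w^0\|_1+\sum_A\|w^A\|\sqrt{L'(A)/T}\le\Psi(L').\tag{13}$$

Discard the sets with $w^A=0$. For the others put

$$\omega_A=\frac{\|w^A\|}{\sqrt{2TL'(A)}},\qquad Z_A=\mathbb E_\mu\exp\Big(\frac{\langle w^A,\Delta\rangle}{\omega_A}-L'(A)\Big).$$

By (12), $\mathbb EZ_A\le1$. With $\omega=\sum_A\omega_A$, Jensen's and Markov's inequalities give, with probability at least $1-\delta/2$,

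$$\sum_A\omega_A\ln Z_A\le\omega\ln\sum_A\frac{\omega_A}\omega Z_A\le\omega\ell.$$

(If no set remains, this step is unnecessary.) For $\rho$ respecting $L$, Lemma A.1 gives

$$\mathbb E_\rho\langle w^A,\Delta\rangle\le\omega_A\big(L(A)+L'(A)+\ln Z_A\big).$$

The sum over $A$ is therefore at most $2\sum_A\omega_AL'(A)=\sqrt2\sum_A\|w^A\|\sqrt{L'(A)/T}$. Bound the contributions of $w^0$ and of $I\setminus F$ using $|\Delta_i|\le1$. By (13), $\hat V(\rho)-V(\rho)\le\frac32\Psi(L')$. The same argument applies to $-\Delta$.

**(ii)** Put $p_i=c_i/\|c\|_1$ and $\ell_i=\ln(3/(\delta p_i))$. For separated $A$, (12) and Lemma A.3 give $\mathbb E\exp(\frac T4\sum_{i\in A}\Delta_i^2)\le2^{|A|/2}$. Assign $A$ the failure probability $\prod_{i\in A}(\delta p_i/2)$. These probabilities sum to at most $e^{\delta/2}-1\le\delta$.

By Markov's inequality and Lemma A.1, with probability at least $1-\delta$, the numbers $z_i=\mathbb E_\rho|\Delta_i|$ satisfy

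$$\frac T4\sum_{i\in A}z_i^2\le K_\rho(A)+\sum_{i\in A}\ell_i$$

for all $\rho$ and all separated $A$. Put $x_i=\sqrt{(z_i^2/4-\ell_i/T)_+}$. Applying the display to $\{i\in A:x_i>0\}$ shows that $x$ is feasible for $\Psi(K_\rho)$. Since $z_i\le2x_i+2\sqrt{\ell_i/T}$, the claim follows. ∎

## C Derivation of the Lower Bounds

### C.1 A family of MDPs with hidden good actions

Choose finitely many disjoint finite *groups* $g\subseteq I$. Give each an integer $M_g\ge2$ and numbers $d_g\in(0,\frac12)$ and $p_g\in(0,1]$. Let $\Theta=\prod_g\{1,\dots,M_g\}$, with the uniform prior. There is one MDP for each $z\in\Theta$.

Cut time into consecutive *windows* of $t$ steps. At the start of each window, the state is redrawn as a table of independent bits $b_{g,a}$. The table has an entry for each $a\le M_g$ and each group $g$ with a component in that window, and

$$\mathbb E\,b_{g,a}=\tfrac12+d_g\mathbf 1\{a=z_g\}.$$

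The state stays fixed within the window. At time $h(i)$ with $i\in g$, policy $\theta$ selects entry $\theta_g$ and obtains $f_i=b_{g,\theta_g}$, so we take $\mathcal H_i=\sigma(\theta_g)$. Ungrouped components are zero and have trivial $\sigma$-fields. The rewards are defined by $\gamma^{h-1}r_h=\sum_{h(i)=h}c_if_i$, and $\mathcal G_h$ is generated by the $\mathcal H_i$ with $h(i)\le h$.

Actions do not affect states, so one episode evaluates every policy. Steps $t$ apart lie in different windows, so $\tau_\theta(0)\le t$ and $\tau_*\le t$.

With $U_g$ uniform on $\{1,\dots,M_g\}$, define

$$\rho_z=\bigotimes_g\big((1-p_g)U_g+p_g\delta_{z_g}\big),\qquad S_g=p_gd_g\sum_{i\in g}c_i,\qquad S=\sum_gS_g.$$

**Lemma C.1.** *Suppose every $\rho_z$ respects $L$. Suppose also that, for uniform $z$, no randomized guess of any $z_g$ from $\mathfrak D$ succeeds with probability above $\zeta^2$. Then the problem forces shortfall $(1-\zeta)S$ with probability $1-\zeta-\delta$.*

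*Proof.* We use the standard device of resampling from the Bayes posterior. Draw $z$ uniformly and $\mathfrak D$ from MDP $z$. Then draw a fresh $z'$ from the conditional law of $z$ given $\mathfrak D$. The pairs $(z',\mathfrak D)$ and $(z,\mathfrak D)$ have the same law, and $\Pr(z'_g=z_g)\le\zeta^2$.

Writing $V_z$ for the value in MDP $z$,

$$V_{z'}(\rho_{z'})-V_z(\rho_{z'})=\sum_gS_g\mathbf 1\{z_g\ne z'_g\}.$$

By Markov's inequality, this is at least $(1-\zeta)S$ with probability at least $1-\zeta$. Validity is uniform over posteriors, so $C(\mathfrak D,\rho_{z'})\le V_z(\rho_{z'})$ with probability at least $1-\delta$. Hence $V_{z'}(\rho_{z'})-C(\mathfrak D,\rho_{z'})\ge(1-\zeta)S$ with probability at least $1-\zeta-\delta$. The same holds conditionally on some value of $z'$. ∎

**Two bounds on guessing.** Fix a group and drop its index. Each entry is observed $N$ times, where $N$ is $T$ times the number of windows the group meets. The other groups supply only independent randomness.

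Let $P_a$ be the law of the group's bits when $z_g=a$, let $P_0$ be the law of fair bits, and put $\Lambda_a=dP_a/dP_0$. A guess that outputs $a$ with probability $\psi_a$ succeeds with probability $M^{-1}\sum_a\mathbb E_0[\psi_a\Lambda_a]$, where $\sum_a\psi_a=1$. Cauchy–Schwarz bounds this by

$$\frac1M+\sqrt{\frac{\chi^2}M},\qquad\chi^2=\mathbb E_0(\Lambda_a-1)^2=(1+4d^2)^N-1.\tag{14}$$

Splitting at $\Lambda_a=e^u$, as in the strong converse for channel coding, bounds it by

$$P_1(\ln\Lambda_1>u)+e^u/M.\tag{15}$$

### C.2 Every budget: proof of Theorem 4.1(i)

Assume $\Psi(L)>0$, since otherwise there is nothing to prove. Take a finitely supported feasible $x$ with $\langle c,x\rangle\ge0.9\,\Psi(L)$. Group its support by window and by the integer level $l$ with $4^l\le Tx_i^2<4^{l+1}$. For a group of level $l$, put $\kappa_g=\frac384^l$ and

$$(M_g,p_g)=\begin{cases}(\lfloor e^{\kappa_g}\rfloor,\ 1)&\text{if }\kappa_g\ge1,\\(2,\ \sqrt{\kappa_g})&\text{if }\kappa_g<1,\end{cases}\qquad d_g=\frac1{16}\sqrt{\frac{\ln M_g}T}\le\frac1{16}.$$

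The $g$-th factor of $\rho_z$ has divergence at most $\kappa_g$. In the second case this follows by bounding KL by the $\chi^2$-divergence, which equals $p_g^2$. In both cases $p_g^2\ln M_g\ge\kappa_g/2$.

**The budget is respected.** For finite $A$, $K_{\rho_z}(A)$ is at most the sum of $\kappa_g$ over the groups meeting $A$. In each window that meets $A$, choose $i\in A$ with the largest $x_i$. The groups of that window that meet $A$ have distinct levels, so they contribute at most $\frac43\cdot\frac38Tx_i^2=\frac12Tx_i^2$. The chosen indices in even windows form a separated subset of $A$, and so do those in odd windows. Feasibility and monotonicity give $K_{\rho_z}(A)\le\frac12L(A)+\frac12L(A)$.

**The good actions stay hidden.** Here $N=T$, so $\chi^2\le M^{1/64}-1\le M/64$. By (14), a guess succeeds with probability at most $\frac12+\frac18<(\frac45)^2$.

**The shortfall.** For $i\in g$ we have $\kappa_g\ge\frac3{32}Tx_i^2$, so $p_gd_g\ge\sqrt{\kappa_g/(512T)}\ge\sqrt3\,x_i/128$. Lemma C.1 with $\zeta=4/5$ gives shortfall

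$$\frac S5\ge\frac{0.9\sqrt3}{640}\Psi(L)\ge\frac{\Psi(L)}{500}.\qquad∎$$

### C.3 The sharp constant: proof of Theorem 4.1(ii)

Put $\zeta=\eta/5$, so that $\gamma^t\ge1-\zeta$. Let $n$ be the largest multiple of $t$ with $\gamma^n\ge1-\zeta$. Then $\gamma^{2n}<1-\zeta$. Choose $\kappa^\circ\ge1$, depending only on $\zeta$, such that

$$\frac2{\zeta^2\kappa^\circ}+2e^{-\zeta\kappa^\circ}<\zeta^2.$$

Take a finitely supported $x$, feasible in (3), with $\langle c,x\rangle\ge(1-\zeta)\Phi(L)$. For $j\ge0$ let $I_j=\{jn+1,\dots,(j+1)n\}$ and $\kappa_j=\sum_{h\in I_j}x_h^2$. For each $j$ with $\kappa_j\ge\kappa^\circ$, make the *next* interval $g=I_{j+1}$ a group, with

$$M_g=\lfloor e^{\kappa_j}\rfloor,\qquad p_g=1,\qquad d_g=(1-\zeta)\sqrt{\frac{\kappa_j}{2N}},\qquad N=\frac{Tn}t.$$

For large $T$, every $d_g$ is below $1/2$.

**The budget is respected.** Because of the shift, $K_m(\rho_z)\le\sum_{j:(j+1)n<m}\kappa_j\le L_m$.

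**The good actions stay hidden.** Under $P_1$, $\ln\Lambda_1$ is a sum of $N$ independent terms with mean $2d^2+O(d^4)$ and variance $4d^2+O(d^4)$. As $T\to\infty$, its mean tends to $(1-\zeta)^2\kappa_j$ and its variance to $2(1-\zeta)^2\kappa_j$.

Take $u=(1-\zeta)\kappa_j$ in (15). By Chebyshev's inequality, the upper limit of that bound is at most $2/(\zeta^2\kappa_j)+2e^{-\zeta\kappa_j}<\zeta^2$. There are finitely many groups, so Lemma C.1 applies for all large $T$.

**The shortfall.** For $g=I_{j+1}$ we have $\sum_{h\in g}c_h\ge(1-\zeta)^2nc_{jn+1}$. Cauchy–Schwarz gives $\sum_{h\in I_j}c_hx_h\le c_{jn+1}\sqrt{n\kappa_j}$. Therefore

$$S_g\ge(1-\zeta)^3\sqrt{\frac t{2T}}\sum_{h\in I_j}c_hx_h.$$

The intervals with $\kappa_j<\kappa^\circ$ contribute to $\langle c,x\rangle$ at most

$$\sqrt{\kappa^\circ}\sum_j\big\|c|_{I_j}\big\|=\sqrt{\kappa^\circ}\,\|c\|\frac{1+\gamma^n}{\sqrt{1-\gamma^{2n}}}\le2\|c\|\sqrt{\kappa^\circ/\zeta}.$$

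Hence

$$(1-\zeta)S\ge\sqrt{\frac t{2T}}\Big((1-\zeta)^5\Phi(L)-2\|c\|\sqrt{\kappa^\circ/\zeta}\Big).$$

Since $(1-\zeta)^5\ge1-\eta$, the proof is complete. ∎

### C.4 Proof of Corollary 4.2

**(a)** If $\alpha<2$, then $W(\beta)<\infty$ and Theorem 3.2 gives the bound. Suppose $\alpha\ge2$ and such a constant $C$ exists. For an integer $m$, take

$$t=1,\qquad T\ge\gamma^{-2m},\qquad L_h=\sum_{i\le\min\{h,m\}}\gamma^{-2(i-1)}.$$

By Lemma A.2, posteriors respecting $L$ have $\mathrm{KL}_\beta\le m$. So $\hat V(\rho)-C\sqrt{(m+1)/T}$ is a valid certificate. By (6), its shortfall at any fixed $\rho$ is $O(\sqrt{m/T})$ with probability at least $0.95$.

On the other hand, $x_h=\gamma^{-(h-1)}T^{-1/2}\mathbf 1\{h\le m\}$ is feasible, so $\Psi(L)\ge R_{\max}m/\sqrt T$. For large $m$ this contradicts Theorem 4.1(i).

**(b)** For fixed $\ell\ge0$, the singleton constraints in $\Psi(L+\ell)$ give $x_h\le\min\{1,\sqrt{(b^h+\ell)/T}\}$. Conversely, $x_h=\min\{1,\sqrt{(b^h-b^{h-1})/T}\}$ is feasible for $\Psi(L)$. Both quantities therefore have the order of

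$$\sum_h\gamma^h\min\Big\{1,\sqrt{b^h/T}\Big\}.$$

Splitting this sum at $h=\log_bT$ gives order $T^{-\min\{\nu,1/2\}}$. Theorems 3.3(i) and 4.1(i) finish the proof. ∎
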